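\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\srf}{\mathrm{SRF}}
\newcommand{\ls}{\lessapprox}
\newcommand{\gs}{\gtrapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the accuracy lost by projecting Prony's nodes onto the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prony's method recovers clustered exponential sums with min-max accuracy, but its nodes leave the unit circle. Katz, Diab and Batenkov observed numerically that projecting them back spoils the amplitudes. We prove that such a loss is unavoidable for every \emph{blind} rule, meaning one that returns nodes on the circle and whose output on exact damped sums does not depend on the amplitudes. MUSIC is blind. So are Prony's method, ESPRIT and the matrix pencil method, followed by any map to the circle.

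Fix the number $n$ of nodes, and let the noise level $\epsilon$ be below the resolution threshold. For complex amplitudes and largest cluster size $\ell_*\ge2$, the optimal worst-case fitting error of a blind rule has order $\srf^{\ell_*-1}\epsilon$ at every bandwidth, where $\srf\gg1$ is the super-resolution factor. We also find the sharp effect of extra output nodes. For sums of bounded total amplitude with no separation, the optimal error has order $\epsilon^{1/n}$. In that setting, given more than $n^2$ samples, $n^2$ output nodes are necessary and sufficient for error $O(\epsilon)$.
\end{abstract}

\keywords{Prony's method; super-resolution; subspace methods; lower bounds}
\maketitle

\section{Introduction}

We study the recovery of an exponential sum
\begin{equation}\label{eq:sum}
f_k=\sum_{j=1}^n\alpha_jx_j^k,\qquad k=0,\dots,N-1,
\end{equation}
from data $y$ with $|y_k-f_k|\le\epsilon$. The amplitudes $\alpha_j$ are complex, and the nodes $x_j$ lie on the unit circle $\T$. In super-resolution (SR), the nodes form clusters whose spacing $\delta$ is much smaller than $1/N$, so that $\srf:=(N\delta)^{-1}$ is large.

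The standard algebraic methods first estimate the nodes and then solve a linear problem for the amplitudes. Katz, Diab and Batenkov \cite{KDB} proved that for $N=2n$ the oldest of them, Prony's method (PM), attains the min-max rates in both steps. The second step succeeds because the node errors are correlated, and their contributions cancel.

The computed nodes do not lie on $\T$, however, so the output is not a signal of the assumed form. Experiments with three nodes in \cite[Section 8]{KDB} show that the usual correction $z\mapsto z/|z|$ destroys the cancellation. We ask whether the results of \cite{KDB} can be improved to give nodes on the circle. One might try a better projection that moves the nodes jointly, more samples, another subspace method, or a few additional nodes.

\subsection{Main contributions}
We determine how much can be gained in these ways. Call a rule for choosing nodes on $\T$ \emph{blind} if, whenever the data is an exact sum with $n$ complex nodes, its output does not depend on the amplitudes of that sum. Throughout, $n$ is fixed and $\ell_*\ge2$ is the largest cluster size. Items (1)--(3) concern clustered signals with large $\srf$ and noise below the resolution threshold.
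\begin{enumerate}
\item However the amplitudes are computed, the best blind rule fits the signal with worst-case error of order $\srf^{\ell_*-1}\epsilon$. Unprojected PM has error at most $\epsilon$. With $\zeta$ clusters, a blind rule needs exactly $2n-\zeta$ nodes to reach $O(\epsilon)$, and we find the rate for each smaller number $m\ge n$ (Theorem~\ref{thm:fit}).
\item If a blind rule resolves the nodes, then the amplitude of an isolated node has worst-case error $\gs\srf^{\ell_*-1}\epsilon$, against the min-max rate $\epsilon$. This holds for the Vandermonde step with $N=2n$, and for least squares with any $N$ and generic cluster positions (Theorem~\ref{thm:amp}).
\item For differentiable blind rules that are exact without noise, the factor $\srf^{\ell_*-1}$ in the fit persists under random phases and vanishingly small Gaussian noise (Theorem~\ref{thm:gauss}).
\item With bounded total amplitude and no separation, the optimal blind rate with $m$ nodes is $\epsilon^{\lfloor m/n\rfloor/n}$, for $n\le m\le n^2$ and $m<N$. For a larger class that contains unitary ESPRIT, the optimal rate with $n$ nodes is $\epsilon^{2/(n+1)}$ (Theorem~\ref{thm:free}).
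\end{enumerate}

\subsection{Towards optimal methods on the circle}
The loss is caused by blindness, since the undamped sum nearest to the data is always within $2\epsilon$ of $f$. For resolvable clusters and $N=2n$ there is also an inexpensive remedy. A classical symmetrized form of PM returns nodes on $\T$ and keeps all the bounds of \cite{KDB} (Proposition~\ref{prop:sym}). This method belongs to the larger class in (4), so the remedy does not extend to signals without separation.

\subsection{Organization of the paper}
Section~\ref{sec:setting} describes the model, earlier work and blind rules. The main results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:prelim}--\ref{sec:free}. Section~\ref{sec:gauss} treats Gaussian noise, and Section~\ref{sec:sym} the symmetrized method. Three technical lemmas are proved in the appendices.

\subsection{Notation}
We assume $n\ge2$ and $N\ge2n$. Put $v(z)=(z^k)_{k=0}^{N-1}$, so that $f=\sum_j\alpha_jv(x_j)$. For an unordered list $w$ of complex numbers, $E(w)$ is the span of the vectors $v(w_k)$. An entry repeated $\nu$ times contributes $v,v',\dots,v^{(\nu-1)}$. Distances in $\C^N$ are taken in the norm $\|y\|=(N^{-1}\sum_k|y_k|^2)^{1/2}\le\|y\|_\infty$.

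A polynomial $g=\sum_{k<N}g_kz^k$ acts on $\C^N$ by $\langle g,y\rangle=\sum_kg_ky_k$, so $\langle g,v(z)\rangle=g(z)$. We write $|g|_p$ for the $\ell^p$ norm of its coefficients and $\|g\|_*=\sqrt N|g|_2$ for its dual norm. Divided differences are written $[z_0,\dots,z_a]v$, and $a_+=\max(a,0)$.

The relations $\ls,\gs,\asymp$ hold up to positive constants, and $c$ is a sufficiently small positive constant. Constants may depend on $n$, on the number $m$ of output nodes, and on the parameters $\tau,T,\mathfrak M$ below. They never depend on $N,\delta,\epsilon$ or on the rule.

\section{Super-resolution and blind rules}\label{sec:setting}

\subsection{Optimal super-resolution}

\begin{defn}[Clustered signal]
A sum \eqref{eq:sum} with nodes on $\T$ is clustered if $\mathfrak M^{-1}\le|\alpha_j|\le\mathfrak M$ and its indices are partitioned into $\zeta$ clusters $\cC$ as follows. Distinct nodes in one cluster satisfy $\delta\le|x_i-x_j|\le\tau\delta$. Nodes in different clusters satisfy $|x_i-x_j|\ge T/N$.
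\end{defn}

Let $\ell_j$ be the size of the cluster containing $j$, let $\ell_*=\max_j\ell_j$, and put $h=N\delta=\srf^{-1}$. For clustered signals we always assume
\begin{equation}\label{eq:regime}
h\le c,\qquad 0<\epsilon\le c\,h^{2\ell_*-1}.
\end{equation}
The reference rates for the nodes and the amplitudes are
\[
\rho_j=\frac{\epsilon}{N}h^{2-2\ell_j},\qquad
\Lambda_j=\begin{cases}\epsilon h^{1-2\ell_j},&\ell_j>1,\\ \epsilon,&\ell_j=1.\end{cases}
\]
Note that $\rho_j/\delta=\epsilon h^{1-2\ell_j}\le c$. Batenkov, Goldman and Yomdin \cite{BGY} identified these as the min-max rates for one cluster together with isolated nodes.

\begin{thm}[{\cite[Theorems 2 and 3]{KDB}}]\label{thm:KDB}
Let $N=2n$, let $f$ be clustered, and assume \eqref{eq:regime}. Let $y,y'$ be within $\epsilon$ of $f$ in the maximum norm. Then the nodes computed from $y$ by PM satisfy $|\tilde x_j-x_j|\ls\rho_j$. The solution of $\sum_j\tilde\alpha_j\tilde x_j^k=y'_k$, $0\le k<n$, satisfies $|\tilde\alpha_j-\alpha_j|\ls\Lambda_j$.
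\end{thm}

The closest precedent for our results is in \cite[Sections 6 and 8]{KDB}. It consists of an upper bound for the amplitude errors that uses no cancellation, and the experiments mentioned above. We know of no corresponding lower bound for a class of methods.

Other related work concerns the nodes. Improving on \cite{LLF}, Huang and Liu \cite{HL} proved that ESPRIT followed by radial projection attains the optimal order of the largest node error. Our results show that this optimality does not pass to the fitted signal or to the amplitudes. Stoica and Nehorai \cite{SN} showed that MUSIC is a statistically inefficient node estimator for correlated sources. The effect of the amplitude phases on the attainable node accuracy is determined in \cite{HLW} for two nodes, and in \cite{WLJC} for random phases.

\subsection{Blind rules}
An \emph{$n$-term sum} is a vector $\sum_{j=1}^n\beta_jv(z_j)$ with distinct $z_j\in\C\setminus\{0\}$ and all $\beta_j\ne0$. It determines its nodes, because $N\ge2n$. A list of nodes is \emph{symmetric} if it is invariant under $z\mapsto1/\bar z$.

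\begin{defn}[Blind rule]
A rule with $m$ nodes is a map $\cN$ from $\C^N$ to lists of $m$ points of $\T$. It is \emph{blind} if $\cN(y)=\cN(y')$ whenever $y,y'$ are $n$-term sums with the same nodes. It is \emph{weakly blind} if this holds whenever those nodes are symmetric.
\end{defn}

No continuity or efficiency is required, and a rule may depend on $\epsilon$ and on the signal class. The main examples are the following.
\begin{itemize}
\item PM, ESPRIT \cite{RK} and the matrix pencil method \cite{HS} recover the nodes of an $n$-term sum exactly. Followed by any map from node lists to lists on $\T$, they are blind.
\item Let $H=(y_{a+b})$ have more than $n$ rows and at least $n$ columns. For an $n$-term sum, its column space is spanned by the truncated vectors $v(z_j)$. Hence every function of the leading $n$-dimensional left singular subspace is blind. This includes MUSIC \cite{Sch} and root-MUSIC.
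\item Forward--backward methods such as unitary ESPRIT \cite{HN} use the corresponding subspace of $[H,\ J\bar H]$, where $J$ reverses the rows. Since $J\overline{v(z)}$ is proportional to $v(1/\bar z)$, they are weakly blind.
\end{itemize}

For a class $\cF$ of signals, a pair $(f,y)$ is \emph{admissible} if $f\in\cF$ and $\|y-f\|_\infty\le\epsilon$. The \emph{fitting error} of a rule is
\[
\mathcal E(\cN,\cF)=\sup_{(f,y)\text{ admissible}}\dist\big(f,E(\cN(y))\big).
\]
A lower bound on $\mathcal E$ therefore applies to every way of computing the amplitudes.

Our upper bounds start from a \emph{fitting stage}. This is a map $y\mapsto\tilde x\in\C^n$ that returns the nodes of every $n$-term sum and satisfies $\dist(y,E(\tilde x))\le\epsilon$ for admissible data. Such a map exists, because the true nodes satisfy this inequality. For $N=2n$, PM gives $y\in E(\tilde x)$ whenever its Hankel matrix is invertible. The \emph{radial rule} returns the points $\hat x_j=\tilde x_j/|\tilde x_j|$, with $0/0=1$. It is blind.

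\section{Main results}\label{sec:main}

The first two results hold near every clustered signal. Fix such a signal $f^0=\sum_j\alpha_j^0v(x_j^0)$. Let $\cF^0$ consist of the sums \eqref{eq:sum} with
\[
x_j\in\T,\qquad |x_j-x_j^0|\le\delta/10,\qquad |\alpha_j-\alpha_j^0|\le|\alpha_j^0|/2.
\]
For $m\ge n$ define
\[
r(m)=\min\Big\{r\in\mathbb Z_{\ge0}:\ \sum_{\cC}(|\cC|-1-r)_+\le m-n\Big\}.
\]
Thus $r(n)=\ell_*-1$, and $r(m)=0$ exactly when $m\ge2n-\zeta$.

\begin{thm}\label{thm:fit}
Assume \eqref{eq:regime}, and let $m\ge n$ and $r=r(m)$.
\begin{enumerate}
\item[(a)] If $r\ge1$, every blind rule with $m$ nodes has $\mathcal E(\cN,\cF^0)\gs\srf^r\epsilon$. Moreover, there is one probability distribution on admissible pairs under which every such rule satisfies
\[
\mathbb P\big\{\dist(f,E(\cN(y)))\le K\epsilon\big\}\ls K\,\srf^{-r}\qquad\text{for all }K\ge1.
\]
\item[(b)] The radial rule of any fitting stage, with $m-n$ suitable repetitions of its nodes, has $\mathcal E(\cN,\cF^0)\ls\srf^r\epsilon$.
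\end{enumerate}
\end{thm}

By the probability bound, the loss remains if one randomizes among blind rules, or runs a bounded number of them and keeps the best fit.

For the amplitudes we take $m=n$. A rule is \emph{resolving} if its output can be labelled so that $|\hat x_j-x_j|\le\delta/5$, for every admissible pair. We consider the two usual amplitude steps.
\begin{itemize}
\item[(V)] Here $N=2n$, and $\hat\alpha$ solves $\sum_j\hat\alpha_j\hat x_j^k=y_k$ for $0\le k<n$.
\item[(LS)] Here $N\ge2n$ is arbitrary, and $\hat\alpha$ minimizes $\|y-\sum_j\hat\alpha_jv(\hat x_j)\|$. We assume that each cluster $\cC$ of $f^0$ has a node $e^{\imath\omega_\cC/N}$, where $\omega\in\mathbb R^\zeta$ is fixed and lies outside a null set determined by the cluster sizes. Constants may depend on $\omega$.
\end{itemize}

\begin{thm}\label{thm:amp}
Assume \eqref{eq:regime} and either (V) or (LS). Put $R_i=\srf^{\ell_i+\ell_*-2}\epsilon$.
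\begin{enumerate}
\item[(a)] Suppose that $\ell_i=1<\ell_*$ or $\ell_i\le\ell_*-2$. Then every resolving blind rule has $|\hat\alpha_i-\alpha_i|\gs R_i$ for some pair admissible for $\cF^0$.
\item[(b)] The radial rule is resolving. It satisfies $|\hat\alpha_i-\alpha_i|\ls\Lambda_i+R_i$ for all $i$ and all such pairs.
\end{enumerate}
\end{thm}

The cases in (a) are exactly those in which $R_i/\Lambda_i\to\infty$ as $\srf\to\infty$. So the amplitudes that lose their min-max rate are those of isolated nodes, and those of clusters with at least two nodes fewer than the largest.

Finally, we drop the separation. Let $\cF_n$ consist of all sums with at most $n$ nodes on $\T$ and $\sum_j|\alpha_j|\le1$.

\begin{thm}\label{thm:free}
Let $n\le m<N$ and $0<\epsilon\le c$. Over rules with $m$ nodes,
\begin{align*}
\inf_{\cN\text{ blind}}\mathcal E(\cN,\cF_n)&\asymp\epsilon^{\min\{1,\,\nu_1/n\}},&\nu_1&=\Big\lfloor\frac mn\Big\rfloor,\\
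\inf_{\cN\text{ weakly blind}}\mathcal E(\cN,\cF_n)&\asymp\epsilon^{\min\{1,\,\nu_2/(n+1)\}},&\nu_2&=2+\Big\lfloor\frac{m-n}{\lfloor n/2\rfloor}\Big\rfloor.
\end{align*}
\end{thm}

For $m=n$ the two rates are $\epsilon^{1/n}$ and $\epsilon^{2/(n+1)}$. They become $\epsilon$ at $m=n^2$ and at $m=n+(n-1)\lfloor n/2\rfloor$, respectively.

\begin{remark}
The lower bounds in Theorems~\ref{thm:fit} and~\ref{thm:amp} use complex amplitudes, and we make no such claim for amplitudes known to be real. Theorem~\ref{thm:free} concerns methods run with model order $n$. A method that selects the order from the singular values need not be blind.
\end{remark}

\subsection{Proof outline}
Fix nodes $z_j$ slightly off the circle, at distance about $\rho_j$. For any nearby nodes $x_j\in\T$, a divided difference over both sets gives a signal with nodes $x$ that is within $\epsilon$ of a sum $\sum_j\beta_j(x)v(z_j)$. A blind rule returns a single list $\hat x$ for all these data. As $x$ moves, no linear form in $\beta(x)$ stays small. A good fit therefore requires $E(\hat x)$ to approximate each $v(z_j)$ separately, so cancellation is of no use. It remains to count how many output nodes lie near each $z_j$.

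Without separation, a single node at distance $b/N$ from $\T$ can imitate a cluster of $n$ nodes to accuracy $b^n$. A blind rule cannot tell which of the $n$ nodes of the data carries the signal, so it must place $n$ output nodes at each. This is the origin of $n^2$.

\section{Preliminary results}\label{sec:prelim}

The divided difference of $z^k$ of order $a$ is a sum of $\binom ka$ monomials of degree $k-a$. Hence
\begin{equation}\label{eq:dd}
\big\|[z_0,\dots,z_a]v\big\|_\infty\le3N^a\qquad\text{if all }|z_k|\le1+1/N.
\end{equation}
Let $I_wv$ be the Hermite interpolant of $v$ at a list $w$. Its values lie in $E(w)$, and Newton's remainder formula gives
\begin{equation}\label{eq:newton}
\|v(z)-I_wv(z)\|_\infty\le3\prod_kN|z-w_k|\qquad\text{for }z,w_k\in\T.
\end{equation}

The converse estimate involves the product
\[
\Pi(z,w)=\prod_k\min\{1,N|z-w_k|\}.
\]
The next two lemmas adapt known tools: the test polynomials of Li and Liao \cite{LL}, and the product estimates of Liu and Zhang \cite{LZ}. They are proved in Appendix~\ref{app:prelim}.

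\begin{lem}\label{lem:dist}
Let $w$ be a list of $m<N$ complex numbers, and let $\big||z_0|-1\big|\le1/(2N)$. There is a polynomial $g$ of degree less than $N$ that annihilates $E(w)$ and satisfies $\|g\|_*=1$ and $|g(z_0)|\gs\Pi(z_0,w)$. In particular,
\[
\dist(v(z_0),E(w))\gs\Pi(z_0,w).
\]
\end{lem}

Given a list $w$, let $m_\cC$ count its entries within $T/(3N)$ of $\{x_j^0:j\in\cC\}$. Let $m_j$ count those within $\delta/3$ of $x_j^0$.

\begin{lem}\label{lem:count}
Assume \eqref{eq:regime}, and let $w$ have at most $2n$ entries.
\begin{enumerate}
\item[(a)] Let $j\in\cC$ and $|z-x_j^0|\le\delta/10$. If $m_j=0$, then $\Pi(z,w)\gs h^{m_\cC}$. If $m_j=1$ and $w_j$ is the entry near $x_j^0$, then $\Pi(z,w)\gs N|z-w_j|\,h^{m_\cC-1}$.
\item[(b)] Let $f\in\cF^0$, and let $w$ have at most $n$ entries. Suppose that $\Pi(x_j,w)\ls\epsilon h^{1-\ell_j}$ for all $j$. Then $w$ has $n$ entries, which can be labelled so that $|w_j-x_j|\ls\rho_j$. The hypothesis holds in particular if $\dist(f,E(w))\ls\epsilon$.
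\end{enumerate}
\end{lem}

\subsection{Signals with common Prony nodes}\label{sub:family}
Finite differences have been used to build indistinguishable pairs of signals since \cite{Don}; see also \cite{LZ}. Here we need a whole family of signals whose data share their nodes.

For $j\in\cC$ put
\[
\pi_j=\prod_{k\in\cC\setminus\{j\}}(x_j^0-x_k^0),\qquad
z_j=x_j^0-\frac{\gamma_\cC}{\alpha_j^0\pi_j^2},\qquad\text{where }|\gamma_\cC|=\frac{\epsilon N^{1-2|\cC|}}{3n}.
\]
Then $|z_j-x_j^0|\asymp\rho_j$. Choose the argument of $\gamma_\cC$ so that $u_j=z_j/x_j^0-1$ satisfies $|\re u_j|\ge|u_j|/(2n)$ for all $j\in\cC$. This is possible because each $j$ excludes a set of arguments of measure at most $\pi/n$. Since $|z_j|=1+\re u_j+O(|u_j|^2)$,
\begin{equation}\label{eq:off}
\big||z_j|-1\big|\asymp\rho_j.
\end{equation}

Let $A_j=\{x\in\T:|x-x_j^0|\le|z_j-x_j^0|/10\}$, and take any $x\in\prod_jA_j$. With $p_\cC(z)=\prod_{k\in\cC}(z-x_k)$ and $q_\cC(z)=\prod_{k\in\cC}(z-z_k)$, define for $j\in\cC$
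\[
\alpha_j(x)=\frac{\gamma_\cC}{p_\cC'(x_j)q_\cC(x_j)},\qquad
\beta_j(x)=\frac{-\gamma_\cC}{p_\cC(z_j)q_\cC'(z_j)}.
\]
Set $f_x=\sum_j\alpha_j(x)v(x_j)$ and $y_x=\sum_j\beta_j(x)v(z_j)$. Then
\[
f_x-y_x=\sum_\cC\gamma_\cC\,[x_j,z_j:j\in\cC]v,
\]
so $\|f_x-y_x\|_\infty\le\epsilon$ by \eqref{eq:dd}. Both $\alpha_j(x)$ and $\beta_j(x)$ have the form
\[
\alpha_j^0\,\frac{x_j^0-z_j}{x_j-z_j}\,\big(1+O(\rho_j/\delta)\big),
\]
with no error term if $\ell_j=1$. The fraction is within $1/9$ of $1$. Hence $(f_x,y_x)$ is admissible for $\cF^0$, the vector $y_x$ is an $n$-term sum with nodes $z$, and
\begin{equation}\label{eq:ab}
|\beta_j(x)|\asymp1,\qquad|\alpha_j(x)-\beta_j(x)|\ls\Lambda_j.
\end{equation}

\begin{lem}\label{lem:spread}
Let $x$ be uniformly distributed on $\prod_jA_j$. For every $b\in\C^n\setminus\{0\}$ and $R>0$,
\[
\mathbb P\Big\{\Big|\sum_kb_k\beta_k(x)\Big|\le R\Big\}\ls\frac R{\max_k|b_k|}.
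\]
\end{lem}

\begin{proof}
Choose $j$ with $|b_j|$ maximal, and let $\cC$ be its cluster. Let $x'$ differ from $x$ only in coordinate $j$. Then $\beta_k$ is unchanged for $k\notin\cC$, while
\[
\beta_k(x')-\beta_k(x)=\beta_k(x)\,\frac{x_j'-x_j}{z_k-x_j'},\qquad k\in\cC.
\]
The denominator has order $\rho_j$ for $k=j$, and order $\delta$ otherwise. Since $\rho_j\le c\delta$, the term $k=j$ dominates, and
\[
\Big|\sum_kb_k\big(\beta_k(x')-\beta_k(x)\big)\Big|\gs|b_j|\,\frac{|x_j'-x_j|}{\rho_j}.
\]
With the other coordinates fixed, the event thus confines $x_j$ to a set of diameter $\ls R\rho_j/|b_j|$. The arc $A_j$ has length $\asymp\rho_j$, which gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:fit}}\label{sec:fit}

(a) Since $r\ge1$, we have $m<2n\le N$. By blindness, $\hat x=\cN(y_x)$ does not depend on $x$. We claim that
\begin{equation}\label{eq:claim}
\Pi(z_j,\hat x)\gs\epsilon h^{-r}\quad\text{for some }j.
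\end{equation}
Take $w=\hat x$ in the definition of $m_\cC$ and $m_j$. By the minimality of $r$,
\[
\sum_\cC m_\cC\le m<\sum_\cC\big(|\cC|+(|\cC|-r)_+\big).
\]
So some cluster $\cC$, of size $\ell$, has $m_\cC<\ell+(\ell-r)_+$. There are two cases.
\begin{itemize}
\item Suppose $m_\cC<\ell$. Then some $j\in\cC$ has $m_j=0$, and Lemma~\ref{lem:count}(a) gives $\Pi(z_j,\hat x)\gs h^{\ell_*-1}$. This is at least $\epsilon h^{-r}$, by \eqref{eq:regime} and $r\le\ell_*-1$.
\item Otherwise $\ell\le m_\cC\le2\ell-r-1$, and some $j\in\cC$ has $m_j\le1$. Since $\hat x$ lies on $\T$, Lemma~\ref{lem:count}(a), \eqref{eq:off} and $N\rho_j\le h$ give
\[
\Pi(z_j,\hat x)\gs N\rho_jh^{m_\cC-1}=\epsilon h^{m_\cC+1-2\ell}\ge\epsilon h^{-r}.
\]
\end{itemize}
This proves \eqref{eq:claim}.

Take $g$ from Lemma~\ref{lem:dist} for the point $z_j$ and the list $\hat x$, and put $b_k=g(z_k)$. Then $\max_k|b_k|\gs\epsilon h^{-r}$, and
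\[
\Big|\sum_kb_k\beta_k(x)\Big|=|\langle g,y_x\rangle|\le\dist(f_x,E(\hat x))+\epsilon.
\]
Lemma~\ref{lem:spread} with $R=(K+1)\epsilon$ yields the probability bound. Taking $K$ to be a small constant multiple of $h^{-r}$ makes the probability less than one. Hence $\mathcal E(\cN,\cF^0)\gs\epsilon h^{-r}$.

(b) A fitting stage has $\dist(f,E(\tilde x))\le2\epsilon$. By Lemma~\ref{lem:count}(b),
\begin{equation}\label{eq:radial}
|\hat x_j-x_j|\le2|\tilde x_j-x_j|\ls\rho_j.
\end{equation}
In each cluster $\cC$, repeat the first projected node $(|\cC|-1-r)_+$ more times. This uses at most $m$ nodes, and further repetitions do no harm. The rule is still blind. Applying \eqref{eq:newton} to the output nodes of the cluster of $j$ gives
\[
\dist(v(x_j),E(\hat x))\ls N\rho_j\,h^{\ell_j-1+(\ell_j-1-r)_+}\le\epsilon h^{-r}.
\]
Summing over $j$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:amp}}\label{sec:amp}

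(a) We use the family of Section~\ref{sub:family}. Again $\hat x$ does not depend on $x$, and $|\hat x_k-x_k^0|<\delta/3$ because the rule is resolving. The amplitude step is linear, so $\hat\alpha_i=\langle g,y\rangle$ for a polynomial $g$ determined by $\hat x$. Hence
\[
\hat\alpha_i-\beta_i(x)=\sum_kb_k\beta_k(x),\qquad b_i=g(z_i)-1,\quad b_k=g(z_k)\ \ (k\ne i).
\]
Fix $j$ in a largest cluster. By assumption this cluster does not contain $i$. It suffices to show that
\begin{equation}\label{eq:leak}
|g(z_j)|\gs R_i.
\end{equation}
Indeed, Lemma~\ref{lem:spread} then gives an $x$ with $|\hat\alpha_i-\beta_i(x)|\gs R_i$. By \eqref{eq:ab}, replacing $\beta_i(x)$ with $\alpha_i(x)$ costs only $O(\Lambda_i)$, and $\Lambda_i\le hR_i$.

\emph{Case (V).} Here $g(z)=\prod_{k\ne i}(z-\hat x_k)/(\hat x_i-\hat x_k)$. At $z=z_j$, the product of the numerators has modulus $\gs\rho_j\delta^{\ell_*-1}$ by \eqref{eq:off}. The product of the denominators has modulus $\ls\delta^{\ell_i-1}$. Since $N=2n$, this is \eqref{eq:leak}.

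\emph{Case (LS).} Put $S_N(t)=N^{-1}\sum_{k<N}e^{\imath kt/N}$ and $S_\infty(t)=\int_0^1e^{\imath st}\,ds$. For $t,u\in\C^n$ and $2n\le N\le\infty$, define
\[
G_N(t,u)=\frac{\det\big[S_N(t_a-u_b)\big]_{a,b}}{\prod_{a<b}(t_b-t_a)(u_b-u_a)}.
\]
Row and column operations express $G_N$ as a determinant of mixed divided differences of $S_N(t-u)$. So $G_N$ is entire, and $G_N\to G_\infty$ locally uniformly. Also $G_N(0,0)>0$. Indeed, it is the Gram determinant of the functions $(\imath s)^a/a!$, $0\le a<n$, for the uniform probability measure on $\{k/N:0\le k<N\}$ or on $[0,1]$.

Let $t(\omega)\in\mathbb R^n$ have $k$-th coordinate $\omega_\cC$ for $k\in\cC$. Let $t'(\omega)$ be the same vector with coordinate $i$ replaced by coordinate $j$. The function $\omega\mapsto G_N(t'(\omega),t(\omega))$ is entire and nonzero at $0$, so its real zeros form a null set. We exclude these sets for all $i,j$ and all $N\le\infty$, and we exclude vectors $\omega$ with two equal coordinates. For every remaining $\omega$, convergence to $G_\infty$ gives
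\begin{equation}\label{eq:generic}
\inf_N|G_N(t'(\omega),t(\omega))|>0.
\end{equation}

Write $\hat x_k=e^{\imath\hat t_k/N}$ and $z_j=e^{\imath\theta/N}$, with $\hat t=t(\omega)+O(h)$ real and $\theta=t_j(\omega)+O(h)$. Let $\hat t'$ be $\hat t$ with coordinate $i$ replaced by $\theta$. Cramer's rule for the normal equations gives
\[
g(z_j)=\frac{G_N(\hat t',\hat t)}{G_N(\hat t,\hat t)}\prod_{k\ne i}\frac{\theta-\hat t_k}{\hat t_i-\hat t_k}.
\]
The functions $G_N$ are locally uniformly bounded, hence equicontinuous. For small $h$, \eqref{eq:generic} therefore shows that the first factor has modulus $\gs1$. By \eqref{eq:off}, $|\im\theta|\asymp N\rho_j$. So the product has modulus $\gs N\rho_jh^{\ell_*-1}/h^{\ell_i-1}=R_i$, which proves \eqref{eq:leak}.

(b) The rule is resolving by \eqref{eq:radial}. For $j\in\cC$, interpolate $v$ at the nodes $\hat x_k$, $k\in\cC$, with Lagrange basis $L_k$. By \eqref{eq:newton},
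\[
\Big\|v(x_j)-\sum_{k\in\cC}L_k(x_j)v(\hat x_k)\Big\|_\infty\ls\epsilon h^{1-\ell_j}.
\]
Here $L_k(x_j)=L_k(\hat x_j)+O(\rho_j/\delta)$, with no error term if $\ell_j=1$. Consequently $y=\sum_k\alpha_k'v(\hat x_k)+y'$, where $|\alpha_k'-\alpha_k|\ls\Lambda_k$ and $\|y'\|_\infty\ls\epsilon h^{1-\ell_*}$. In case (LS), Lemma~\ref{lem:dist} gives
\[
|\hat\alpha_i-\alpha_i'|\le\frac{\|y'\|}{\dist\big(v(\hat x_i),E((\hat x_k)_{k\ne i})\big)}\ls\epsilon h^{1-\ell_*}h^{1-\ell_i}=R_i.
\]
In case (V) the same bound holds, because the polynomial $g$ above has $|g|_1\ls h^{1-\ell_i}$. \qed

\section{Proof of Theorem \ref{thm:free}}\label{sec:free}

Let $\kappa=1$ for blind rules and $\kappa=2$ for weakly blind rules. Put
\[
P=\lfloor n/\kappa\rfloor,\qquad D=n-1+\kappa,\qquad\nu=\nu_\kappa=\kappa+\Big\lfloor\frac{m-n}P\Big\rfloor,\qquad b=(\epsilon/6)^{1/D}.
\]
We must show that the optimal error has order $b^{\min\{\nu,D\}}$.

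For $\xi\in\T$ write $v_\xi(t)=v(\xi e^{\imath t/N})$. In this coordinate, reflection in $\T$ is $t\mapsto\bar t$ and radial projection is $t\mapsto\re t$. In the strip $|\im t|\le1$, every derivative of $v_\xi$ has maximum norm at most $3$. By the Hermite--Genocchi formula, the same holds for its divided differences and their derivatives.

\subsection{The lower bound}
Every rule has error $\gs\epsilon$. To see this, take $y=0$ and $f=\epsilon v(x)$, with $x\in\T$ at distance $\gs1/m$ from $\cN(0)$, and apply Lemma~\ref{lem:dist}. We may therefore assume $\nu<D$.

Let $\xi_a=e^{2\pi\imath a/n}$. We choose $n$ nodes $z$ as follows. For $1\le a\le P$, take $\xi_ae^{-b/N}$, and if $\kappa=2$ take also $\xi_ae^{b/N}$. If $\kappa=2$ and $n$ is odd, add $\xi_{P+1}$. For $\kappa=2$ this list is symmetric. The rule returns one list $\hat x$ on all $n$-term sums with nodes $z$, and these sums are dense in $E(z)$. Hence
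\begin{equation}\label{eq:dense}
\mathcal E(\cN,\cF_n)\ge\dist(f,E(\hat x))
\end{equation}
for every $f\in\cF_n$ within $\epsilon/2$ of $E(z)$ in the maximum norm.

The discs of radius $1/n$ about the $\xi_a$ are disjoint. If $\xi_{P+1}$ was added and its disc contains no entry of $\hat x$, then $f=v(\xi_{P+1})$ gives an error $\gs1$ by Lemma~\ref{lem:dist}. Otherwise the first $P$ discs contain at most $m-n+\kappa P$ entries. One of them, with centre $\xi$, then contains at most $\nu$ entries. Lemma~\ref{lem:dist} gives
\begin{equation}\label{eq:starved}
\dist(v_\xi(\imath b),E(\hat x))\gs b^\nu.
\end{equation}

For $s=0,1$, take the divided difference of $v_\xi$ at the $n$ real points $bs,b(s+1),\dots,b(s+n-1)$, at $\imath b$, and, if $\kappa=2$, at $-\imath b$. It has order $D$. Multiply it by $b^D$ and write the result as $Y_s-F_s$, where $Y_s\in E(z)$ collects the terms at the nonreal points. The coefficients of $Y_s$ and $F_s$ do not depend on $b$ or $N$, and
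\[
\|Y_s-F_s\|_\infty\le3b^D=\epsilon/2.
\]

The vector $v_\xi(\imath b)$ is a fixed linear combination of $Y_0$ and $Y_1$. This is clear for $\kappa=1$. For $\kappa=2$, put $p_s(t)=\prod_{k<n}(t-s-k)$. Then
\[
Y_s=\frac1{2\imath}\left(\frac{v_\xi(\imath b)}{p_s(\imath)}-\frac{v_\xi(-\imath b)}{p_s(-\imath)}\right).
\]
The two coefficient vectors are independent, since $p_1/p_0=1-n/t$ takes different values at $\pm\imath$.

By \eqref{eq:starved}, one of the $Y_s$ is at distance $\gs b^\nu$ from $E(\hat x)$. So is $F_s$, because $\nu<D$ and $b$ is small. Dividing $F_s$ by a constant $C\ge1$ that depends only on $n$ gives a member of $\cF_n$. Now \eqref{eq:dense} yields the lower bound.

\subsection{The upper bound}
Replace $\nu$ by $\min\{\nu,D\}$, so that $\kappa\le\nu\le D$. For $\kappa=1$, let $\tilde x$ come from any fitting stage. For $\kappa=2$, let $\tilde x$ be the nodes of $y$ if $y$ is an $n$-term sum with symmetric nodes. Otherwise let it be any list in $\T^n$ with $\dist(y,E(\tilde x))\le\epsilon$. In all cases $\dist(f,E(\tilde x))\le2\epsilon$.

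The rule keeps the entries of $\tilde x$ that lie on $\T$. It replaces each other entry ($\kappa=1$), or each mirror pair of other entries ($\kappa=2$), by $\nu$ copies of its radial projection. This gives at most $n+P(\nu-\kappa)\le m$ nodes, and we pad the list with copies of $1$. The rule is blind for $\kappa=1$ and weakly blind for $\kappa=2$.

The following lemma localizes the problem. It is proved in Appendix~\ref{app:local}.

\begin{lem}\label{lem:local}
Let $f\in\cF_n$ and $\tilde x\in\C^n$ satisfy $\dist(f,E(\tilde x))\le2\epsilon$. The nodes of $f$ and the entries of $\tilde x$ can be partitioned into groups with the following property. If a group $\cG$ contains a node $\xi$ of $f$, its members have the form $x_j=\xi e^{\imath t_j/N}$ and $\tilde x_k=\xi e^{\imath\tilde t_k/N}$ with $|t_j|,|\tilde t_k|\le1$. The polynomial $q(t)=\prod_{\tilde x_k\in\cG}(t-\tilde t_k)$ is real if $\tilde x$ is symmetric. For every smooth $\phi$,
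\begin{equation}\label{eq:local}
\Big|\sum_{x_j\in\cG}\alpha_jq(t_j)\phi(t_j)\Big|\ls\epsilon\,\|\phi\|_{C^{n-1}[-1,1]}.
\end{equation}
\end{lem}

Fix such a group. Factor $q=q_0\prod_{i\ge1}q_i$, where $q_0$ has the real roots. Each $q_i$ is monic of degree $\kappa$, and its roots have a common real part $a_i$. The output nodes that arise from $\cG$ correspond to the roots $\hat t$ of
\[
Q(t)=q_0(t)\prod_{i\ge1}(t-a_i)^\nu.
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put
\[
\phi(t)=\prod_{i\ge1}\chi\Big(\frac{t-a_i}b\Big)\frac{(t-a_i)^\nu}{q_i(t)}.
\]
Then $q\phi=Q$ except within $2b$ of some $a_i$. Hence $|Q-q\phi|\ls b^\nu$ on $[-1,1]$.

For real $t$, each root of $q_i$ is at distance at least $|t-a_i|$ from $t$. So the $k$-th derivative of the $i$-th factor of $\phi$ is $O(|t-a_i|^{\nu-\kappa-k})$, and it vanishes for $|t-a_i|<b$. It is therefore $O(b^{-(k+\kappa-\nu)_+})$ on $[-1,1]$. Since $\kappa\le\nu\le D$, we have $\sum_i(k_i+\kappa-\nu)_+\le D-\nu$ whenever $\sum_ik_i\le n-1$. The Leibniz rule gives
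\[
\|\phi\|_{C^{n-1}[-1,1]}\ls b^{\nu-D}.
\]

By Newton's formula, $v_\xi(t)-Q(t)\Psi(t)\in E(\hat x)$, where $\Psi(t)=[\hat t,t]v_\xi$ has bounded derivatives. Apply \eqref{eq:local} to $\phi$ times each coordinate of $\Psi$. Using $\sum_j|\alpha_j|\le1$, we get
\[
\dist\Big(\sum_{x_j\in\cG}\alpha_jv(x_j),E(\hat x)\Big)\le\Big\|\sum_{x_j\in\cG}\alpha_jQ(t_j)\Psi(t_j)\Big\|_\infty\ls\epsilon b^{\nu-D}+b^\nu\ls b^\nu.
\]
Summing over the groups completes the proof. \qed

\section{Gaussian noise}\label{sec:gauss}

The noise used so far was chosen adversarially. For differentiable rules, the loss in Theorem~\ref{thm:fit} also occurs on average.

Fix clustered nodes $x$ with $h\le c$, and moduli $|\alpha_j|\in[\mathfrak M^{-1},\mathfrak M]$. Let the phases $\varphi_j=\arg\alpha_j$ be independent and uniform. Let $y=f+\sigma\eta$, where $\eta$ is an independent standard complex Gaussian vector.

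\begin{thm}\label{thm:gauss}
Let $\cN$ be a measurable blind rule with $n$ nodes. Suppose that at every $n$-term sum with nodes on $\T$, it returns those nodes and is real differentiable. Then
\[
\liminf_{\sigma\to0}\frac N{\sigma^2}\,\mathbb E\dist\big(f,E(\cN(y))\big)^2\gs\srf^{2\ell_*-2}.
\]
\end{thm}

The hypothesis holds for radially projected PM and ESPRIT, whose roots and eigenvalues are simple at such sums. It also holds for MUSIC, whose minima there are nondegenerate. By comparison, for maximum likelihood over undamped sums the limit is at most $3n/2$, since locally it projects onto a manifold of real dimension $3n$.

\begin{proof}
Near $f$, write the output as $x_je^{\imath\theta_j(y)}$, with $\theta$ real and $\theta(f)=0$. Put $\dot v_j=\imath x_jv'(x_j)$, and let $\mathcal P$ be the orthogonal projection onto $E(x)^\perp$. As $\sigma\to0$,
\[
\sigma^{-1}\dist(f,E(\cN(y)))\to\|M_\varphi\eta\|,\qquad M_\varphi\eta=\sum_j\alpha_j\,D\theta_j(f)[\eta]\,\mathcal P\dot v_j.
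\]
The map $M_\varphi$ is real linear. Splitting off the real component of $\eta$ along any $u\ne0$ gives $\mathbb E_\eta\|M_\varphi\eta\|^2\ge\|M_\varphi u\|^2/(2N\|u\|^2)$. By Fatou's lemma, it suffices to find $u$ with $\|u\|\ls1$ and $\mathbb E_\varphi\|M_\varphi u\|^2\gs h^{2-2\ell_*}$.

For small $t\in\C^n$, the value $\Theta(t)=\theta\big(\sum_j\beta_jv(x_je^{\imath t_j})\big)$ does not depend on the nonzero amplitudes $\beta_j$. It is real, and it equals $t$ for real $t$. Hence there is a real matrix $B$, independent of $\varphi$, such that
\[
D\Theta(0)[t]=\re t+B\im t=\tfrac12(I-\imath B)t+\tfrac12(I+\imath B)\bar t.
\]

Let $\cC$ be a largest cluster, and take the confluent divided difference
\[
u=N^{1-2\ell_*}[x_j,x_j:j\in\cC]v=\sum_j\big(a_jv(x_j)+d_j\dot v_j\big).
\]
Then $\|u\|\le3$ by \eqref{eq:dd}. For $j\in\cC$,
\[
|d_j|=N^{1-2\ell_*}\prod_{k\in\cC\setminus\{j\}}|x_j-x_k|^{-2}\asymp h^{2-2\ell_*}/N.
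\]
The vector $u$ is the velocity at $s=0$ of the curve $\sum_j(\alpha_j+sa_j)v(x_je^{\imath sd_j/\alpha_j})$ of $n$-term sums. Therefore
\[
M_\varphi u=\frac12\sum_{j,k}\Big((I-\imath B)_{jk}\,d_k\frac{\alpha_j}{\alpha_k}+(I+\imath B)_{jk}\,\bar d_k\frac{\alpha_j}{\bar\alpha_k}\Big)\mathcal P\dot v_j.
\]
This is a trigonometric polynomial in $\varphi$. Its coefficient of $e^{2\imath\varphi_j}$ is $\frac12(1+\imath B_{jj})\bar d_j\mathcal P\dot v_j$, and $|1+\imath B_{jj}|\ge1$. Letting $z_0\to x_j$ in Lemma~\ref{lem:dist} gives $\|\mathcal P\dot v_j\|\gs Nh^{\ell_*-1}$ for $j\in\cC$. The coefficient thus has norm $\gs h^{1-\ell_*}$, and Parseval's identity finishes the proof.
\end{proof}

\section{An optimal method on the circle}\label{sec:sym}

Theorems~\ref{thm:fit} and~\ref{thm:amp} do not extend to weakly blind rules. We show this using the classical device of imposing conjugate symmetry on the Prony polynomial \cite[Chapter 11]{Mar}.

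Let $N=2n$. Among polynomials $q=\sum_{k\le n}q_kz^k$ with $q_k=\bar q_{n-k}$ and $|q|_2=1$, choose one that minimizes $\sum_{k<n}|\langle z^kq,y\rangle|^2$. This is a real symmetric eigenvalue problem of size $n+1$. On an $n$-term sum with symmetric nodes, the roots of $q$ are those nodes. So the method, completed by any map to $\T$ when roots fall off the circle, is weakly blind.

\begin{prop}\label{prop:sym}
Assume $N=2n$ and \eqref{eq:regime}, and let $(f,y)$ be admissible for $\cF^0$. Then $q$ has $n$ roots $\hat x_j$, all on $\T$, and
\[
|\hat x_j-x_j|\ls\rho_j,\qquad\dist(f,E(\hat x))\ls\epsilon.
\]
Step (V) gives $|\hat\alpha_j-\alpha_j|\ls\Lambda_j$.
\end{prop}

\begin{proof}
A multiple of $\prod_j(z-x_j)$ is a competitor in the minimization. Hence $|\langle z^kq,f\rangle|\ls\epsilon$ for $k<n$. Combining these inequalities with the coefficients of the Lagrange polynomial of $x_j$ gives $|q(x_j)|\ls\epsilon h^{1-\ell_j}$.

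Let $w$ list the roots of $q$. Since $|q|_1\ge1$,
\[
|q(x_j)|\ge\prod_k\frac{|x_j-w_k|}{1+|w_k|}\gs\Pi(x_j,w).
\]
By Lemma~\ref{lem:count}(b), there are $n$ roots, with exactly one within $O(\rho_j)$ of each $x_j$. The mirror image of this root is also a root near $x_j$. So the two coincide, and the root lies on $\T$.

The leading coefficient of $q$ therefore has modulus $\asymp1$. For $k<2n$, write $z^k=r_k+qs_k$ with $\deg r_k,\deg s_k<n$; then $|s_k|_1\ls1$. Since $r_k$ interpolates $z^k$ at $\hat x$, the vector $f'=(\langle r_k,f\rangle)_k$ lies in $E(\hat x)$. Also $|f_k-f_k'|=|\langle qs_k,f\rangle|\ls\epsilon$.

By Lemma~\ref{lem:count}(b), no shorter list fits $f$ to this accuracy. So $f'$ is an $n$-term sum, and its Prony nodes are $\hat x$. Theorem~\ref{thm:KDB}, applied to the data $f'$ and $y$ with noise level $O(\epsilon)$, bounds the amplitudes.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:prelim}}\label{app:prelim}

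\subsection{Proof of Lemma \ref{lem:dist}}
Let $L=\lfloor N/(m+1)\rfloor$, so that $L\ge1$ and $L\asymp N$. We first show that for each $a\in\C$ there is an integer $1\le\lambda\le L$ such that
\begin{equation}\label{eq:factor}
g_a(z)=\frac{z^\lambda-a^\lambda}{1+|a|^\lambda}\quad\text{satisfies}\quad|g_a(z_0)|\gs\min\{1,N|z_0-a|\}.
\end{equation}
Put $u=a/z_0$; we may assume $u\ne1$. Since $|z_0|^\lambda\asymp1$, we have $|g_a(z_0)|\asymp|1-u^\lambda|/(1+|u|^\lambda)$.

If $|1-u|\ge1/4$, take $\lambda=1$, and this ratio is at least $1/9$. Otherwise take $\lambda=\min\{L,\lfloor1/(4|1-u|)\rfloor\}$, and put $s=\lambda|1-u|\le1/4$. Then $|u|^\lambda\le e^s$, and
\[
|1-u^\lambda|\ge s-(e^s-1-s)\ge s/2.
\]
As $s\ge\min\{L|1-u|,1/8\}$, this proves \eqref{eq:factor}.

Let $W(z)=L^{-1}\sum_{k<L}(z/z_0)^k$. Then $W(z_0)=1$ and $\|W\|_*\ls1$. The polynomial $g=W\prod_kg_{w_k}$ has degree less than $(m+1)L\le N$. It is divisible by $\prod_k(z-w_k)$, so it annihilates $E(w)$. Since $|g_a|_1=1$, Young's inequality gives $\|g\|_*\ls1$. Finally $|g(z_0)|\gs\Pi(z_0,w)$, and it remains to normalize $g$. \qed

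\subsection{Proof of Lemma \ref{lem:count}}
(a) An entry not counted by $m_\cC$ contributes a factor $\gs1$ to $\Pi(z,w)$. An entry counted by $m_\cC$ but not by $m_j$ contributes a factor $\gs h$. The entry $w_j$, if present, contributes $N|z-w_j|$.

(b) By \eqref{eq:regime}, the hypothesis gives $\Pi(x_j,w)\ls c\,h^{\ell_j}$. Suppose that $m_\cC\le|\cC|$. For small $c$, part (a) then excludes $m_j=0$ for every $j\in\cC$. So $m_\cC=|\cC|$, and $m_j=1$ for all $j\in\cC$.

Hence $m_\cC\ge|\cC|$ for every cluster. There are at most $n$ entries, so equality holds for every cluster. Part (a) now gives $N|x_j-w_j|h^{\ell_j-1}\ls\epsilon h^{1-\ell_j}$, which is the claimed bound.

For the last assertion, let $w'$ consist of $w$ and the nodes $x_k$ with $k\ne j$. It has fewer than $N$ entries. By Lemma~\ref{lem:dist},
\[
h^{\ell_j-1}\Pi(x_j,w)\ls\Pi(x_j,w')\ls|\alpha_j|\dist(v(x_j),E(w'))\le\dist(f,E(w))\ls\epsilon.
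\]
This is the hypothesis of (b). \qed

\section{Proofs for Section \ref{sec:free}}\label{app:local}

\subsection{Proof of Lemma \ref{lem:local}}
Let $X$ be the combined list of the nodes of $f$ and the entries of $\tilde x$. It has at most $2n$ entries. We use the polynomials $g_a$ and $W$ of Appendix~\ref{app:prelim}, now with $L=\lfloor N/(2n)\rfloor$. Let $c_1\le1$ be the constant in \eqref{eq:factor}, and put $c_2=c_1/24$.

\emph{The groups.} There are fewer than $2n^2$ pairs in $X$. So one of the intervals $(c_2^{k+1},c_2^k]$, $0\le k<2n^2$, contains none of the numbers $N|a-a'|$ with $a,a'\in X$. Call it $(c_2R,R]$; then $R\asymp1$. The relation $N|a-a'|\le c_2R$ is an equivalence relation, and its classes are the groups.

Let $\cG$ contain a node $\xi$ of $f$. In the coordinate $z=\xi e^{\imath t/N}$, its members satisfy $|t|\le2c_2R=c_1R/12$. The mirror image of a member is within $R/N$ of $\xi$. It therefore belongs to $\cG$ if it belongs to $X$. Hence $q$ is real when $\tilde x$ is symmetric.

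\emph{Removing the other groups.} Take $z_0=\xi$, and put $U=W\prod_{a\in X\setminus\cG}g_a$. Each factor has modulus at least $c_1R$ at $t=0$, and its $t$-derivative has modulus at most $3$ for $|t|\le1$. So $|U|\gs1$ on the disc $|t|\le c_1R/6$.

\emph{Interpolating within $\cG$.} Fix $0\le k<n$. On that disc, the function $t^kq(t)/U$ is analytic and $O(1)$. The variable $Z=(z/\xi)^L=e^{\imath Lt/N}$ is a bi-Lipschitz conformal coordinate there, because $L\asymp N$. Let $B(Z)$ be the Hermite interpolant of this function at the members of $\cG$. They lie in the concentric disc of half the radius. Cauchy's formula therefore bounds all the divided differences, and $|B|_1\ls1$.

The polynomial $g(z)=U(z)B((z/\xi)^L)$ has degree less than $2nL\le N$, and $\|g\|_*\ls1$. It vanishes on $\tilde x$, with multiplicities, and at the nodes of $f$ outside $\cG$. At $x_j\in\cG$ it equals $t_j^kq(t_j)$. Thus
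\[
\Big|\sum_{x_j\in\cG}\alpha_jq(t_j)t_j^k\Big|=|\langle g,f\rangle|\ls\epsilon,\qquad0\le k<n.
\]
Finally, replace $\phi$ by its Newton interpolant at the real points $t_j$, of which there are at most $n$. Its degree is less than $n$, and its coefficients are $O(\|\phi\|_{C^{n-1}[-1,1]})$. This proves \eqref{eq:local}. \qed

\end{document}
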